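\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\coarse}{\textsc{coarse}\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\pool}{\mathrm{pa}^{\star}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Consistency Proof for\\ Score-Based Learning of Cluster DAGs}
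\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster DAG describes a causal system through groups of variables and the
edges between those groups. Tedesco and Markham \cite{tm} learn such a graph
from interventional data with \coarse, which groups variables by the
interventions that affect them and selects the parents of each group by a BIC
grow-shrink search. They prove it consistent using the graphoid axioms, the
uniqueness of Markov boundaries, and Wilks' theorem. We prove the same theorem,
under the same hypotheses, with none of these tools. The outcome of the search
is decided by two signs: adding a true parent raises the score, and adding
anything to a set that holds all parents lowers it. The first sign follows from
faithfulness and continuity. The second holds because a smooth nonnegative
function is at most quadratic near a zero. The proof takes about a page, and it
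also shows that one grow sweep and one shrink sweep suffice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When many variables are measured, a causal graph over groups of them can be
easier to read and to estimate than a graph over the variables themselves.
Cluster DAGs \cite{anand} are such graphs. Madaleno et al.\ \cite{madaleno} let
the available interventions choose the groups, by merging variables that respond
to the same interventions. The resulting directed acyclic graph (DAG) is the
\emph{interventional coarsening}. Tedesco and Markham \cite{tm} extended it to
interventions with several unknown targets and gave a score-based learner for
it, \coarse. Their main theorem \cite[Theorem~19]{tm} says that \coarse recovers
the coarsening with probability tending to one, provided that the variables
shifted by each intervention are detected correctly.

Guarantees of this kind usually combine two bodies of work. The
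\emph{combinatorial} one shows that grow-shrink \cite{gs}, given correct answers
to conditional independence (CI) queries, finds a Markov boundary within its
pool of candidates \cite{lam,flop}. The \emph{statistical} one shows that
comparisons of the Bayesian information criterion (BIC) \cite{schwarz} answer
those queries correctly in the limit \cite{haughton,chickering}.

The proof in \cite{tm}, the only one we know of for this theorem, follows that
plan. It shows that independence in all environments is a compositional
graphoid, that its Markov boundaries are unique, that grow-shrink finds them,
and that they equal the parent sets. Wilks' theorem then connects the score to
the CI queries. The nearest alternative is the analysis by Chen and Markham
\cite{iflop} of a different score, for scalar nodes and known targets, which
shows that a population risk has no local traps. Appendix~\ref{app:related}
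discusses these works and the origins of the ideas used here.

Both analyses describe the search over an arbitrary pool. The pools of \coarse
are special, since they contain all parents and no descendants, and we use this
from the start. Our proof rests on two remarks. First, many decisions of the
search need no analysis. A parent is accepted whatever has been selected before
it, and is never dropped. Any other block that enters during the grow phase is
then dropped as soon as the shrink phase looks at it. Second, the likelihood
gain per sample is a smooth nonnegative function of the sample covariance. Where
that function is zero its gradient is zero, so a covariance error of order
$n^{-1/2}$ produces a gain per sample of order $n^{-1}$. Each remark has
classical precedents, the first in variable selection \cite{gs,fbed} and the
second in the delta method \cite{vdv,studeny}.

This paper thus contributes (i) a self-contained proof of the full consistency
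theorem that uses no graphoids, Markov boundaries, d-separation or limit
distributions; and (ii) the observation that the same proof covers a single
sweep per phase, and non-Gaussian samples with finite fourth moments.

\section{Preliminaries}
\label{sec:prelim}

This section restates the setting and the algorithm of \cite{tm}, and records
the two elementary facts, \eqref{eq:rate} and \eqref{eq:info}, on which the
proof draws.

\subsection{Linear Gaussian model and interventions}

Let $\cG$ be a DAG on $V=\{1,\dots,d\}$, with parent sets $\pa(v)$ and ancestor
sets $\an(v)$. A node counts as its own ancestor and descendant. Each
environment $e\in\cE=\{0,\dots,m\}$ has an unknown target set $I_e\subseteq V$,
with $I_0=\emptyset$. In environment $e$ the vector $X=(X_v)_{v\in V}$ has law
$P^{(e)}$, with density
\begin{equation}
\label{eq:fact}
p^{(e)}(x)=\prod_{v\in I_e}p^{(e)}\big(x_v\mid x_{\pa(v)}\big)
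           \prod_{v\notin I_e}p^{(0)}\big(x_v\mid x_{\pa(v)}\big).
\end{equation}
All factors are linear Gaussian with positive variance, so $P^{(e)}$ is Gaussian
with some mean $\mu^{(e)}$ and covariance $\Sigma^{(e)}\succ0$.

We observe $n_e=\gamma_e n$ i.i.d.\ samples from $P^{(e)}$, where $\gamma_e>0$
is fixed and $n\to\infty$. Their sample covariance $\hS^{(e)}$, with divisor
$n_e$, satisfies
\begin{equation}
\label{eq:rate}
\big\|\hS^{(e)}-\Sigma^{(e)}\big\|=O_p(n^{-1/2}).
\end{equation}
For data centered at $\mu^{(e)}$, this is Chebyshev's inequality applied to each
entry. Centering at the sample mean $\bar x$ instead subtracts
$(\bar x-\mu^{(e)})(\bar x-\mu^{(e)})^\top=O_p(n^{-1})$, so \eqref{eq:rate}
holds under either convention.

\subsection{Conditional covariance and independence}

For a $d\times d$ matrix $\Gamma\succ0$ and disjoint $A,B,C\subseteq V$, write
$\Gamma_{A\mid C}:=\Gamma_{AA}-\Gamma_{AC}\Gamma_{CC}^{-1}\Gamma_{CA}$, with
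$\Gamma_{A\mid\emptyset}:=\Gamma_{AA}$. If $\Gamma$ is a sample covariance, this
is the residual covariance of the least-squares regression of $A$ on $C$. If $Y$
is Gaussian with covariance $\Gamma$, it is the conditional covariance of $Y_A$
given $Y_C$, and
\begin{equation}
\label{eq:info}
\log\det\Gamma_{A\mid C}-\log\det\Gamma_{A\mid C\cup B}\ \ge\ 0,
\quad\text{with equality iff } Y_A\indep Y_B\mid Y_C .
\end{equation}
Indeed, by the formula for Gaussian entropy the left side is twice the
conditional mutual information $I(Y_A;Y_B\mid Y_C)$, which is nonnegative and
vanishes exactly under conditional independence \cite[Chapter~8]{cover}.

\subsection{Coarsenings}

\begin{definition}[Interventional coarsening and parent pool; \cite{tm}]
The \emph{signature} $\sigma(v)$ is the set of $e\ge1$ for which $X_v$ has
different laws under $P^{(e)}$ and $P^{(0)}$. The classes of variables with
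equal signature are the \emph{blocks}, and the signature shared within a block
$\pi$ is its \emph{support} $\supp(\pi)$. The graph $\cG^\cE$ has the blocks as
nodes, with an edge $\kappa\to\pi$ between distinct blocks whenever $\cG$ has an
edge from a variable of $\kappa$ to a variable of $\pi$. We write $\Pa(\pi)$ for
the parents of $\pi$ in $\cG^\cE$. The \emph{pool} of $\pi$ is
$\pool(\pi):=\{\kappa:\supp(\kappa)\subsetneq\supp(\pi)\}$.
\end{definition}

In a subscript, a set of blocks stands for the union of its members.

\begin{assumption}[Identifiability; \cite{madaleno,tm}]
\label{ass:ident}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Coarse Markov}: each $P^{(e)}$ factorizes over $\cG^\cE$, and blocks
disjoint from $I_e$ keep their observational conditionals.
\item \emph{Coarse faithfulness}: a CI statement among blocks holds only if this
factorization forces it.
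\item \emph{Interventional soundness}: if $\an(v)\cap I_e\ne\emptyset$, then
$e\in\sigma(v)$.
\end{enumerate}
\end{assumption}

We need only the weakest reading of (ii), that a statement which is not forced
fails in at least one environment.

\begin{definition}[Block-Gaussian model; \cite{tm}]
\label{def:block}
In environment $e$, after centering, every block satisfies
$X_\pi=B^{(e)}_\pi X_{\Pa(\pi)}+\varepsilon_\pi$. The matrices $B^{(e)}_\pi$ are
unrestricted, and the residuals $\varepsilon_\pi$ are mutually independent
centered Gaussians whose positive definite covariances may depend on $e$.
\end{definition}

\subsection{The pooled BIC and COARSE}

\begin{definition}[Pooled BIC; \cite{tm}]
Fix $\lambda>0$. The score of a set of blocks $S\not\ni\pi$ as the parents of
$\pi$ is
\[
\BIC_\pi(S):=-\sum_{e\in\cE}\Big[n_e\log\det\hS^{(e)}_{\pi\mid S}
+\lambda\log(n_e)\Big(|\pi|\sum_{\kappa\in S}|\kappa|
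+\tfrac{|\pi|(|\pi|+1)}{2}\Big)\Big].
\]
The \emph{gain} of a further block $\kappa$ is
$\Delta_\pi(\kappa\mid S):=\BIC_\pi(S\cup\{\kappa\})-\BIC_\pi(S)$.
\end{definition}

By \eqref{eq:rate}, all $\hS^{(e)}$ are positive definite with probability
tending to one, so it does not matter how singular cases are scored.
Algorithm~\ref{alg:coarse} is \coarse. Each sweep may visit its candidates in
any order. Both phases terminate, since $S$ only grows in the first and only
shrinks in the second. \emph{Oracle tests} means that $\hat\sigma=\sigma$.

\begin{algorithm}[ht]
\caption{\coarse \cite{tm}}
\label{alg:coarse}
\begin{algorithmic}[1]
\State Obtain signatures $\hat\sigma$ from two-sample tests, and start from the
partition $\{V\}$.
\While{$\hat\sigma$ is not constant on some part}
  \State pick $u$ in that part and split off its variables $v$ with
  $\hat\sigma(v)=\hat\sigma(u)$
\EndWhile
\For{each part $\pi$, in any order}
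  \State $Z\gets$ the pool of $\pi$ computed from $\hat\sigma$;\quad
  $S\gets\emptyset$
  \Repeat \Comment{grow}
    \State for each $\kappa\in Z\setminus S$ in turn, add $\kappa$ to $S$ if
    $\Delta_\pi(\kappa\mid S)>0$
  \Until{a sweep leaves $S$ unchanged}
  \Repeat \Comment{shrink}
    \State for each $\kappa\in S$ in turn, remove $\kappa$ from $S$ if
    $\Delta_\pi(\kappa\mid S\setminus\{\kappa\})<0$
  \Until{a sweep leaves $S$ unchanged}
  \State $\widehat{\Pa}(\pi)\gets S$
\EndFor
\State \Return the graph $\hat\cG$ on the parts with parent sets
$\widehat{\Pa}(\pi)$
\end{algorithmic}
\end{algorithm}

\section{Analysis: two signs suffice}
\label{sec:analysis}

We locate the parents inside the pool (Section~\ref{sec:pool}), determine the
sign of the gain in two situations (Section~\ref{sec:signs}), and read off the
output of the search (Section~\ref{sec:main}). Complete proofs are in
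Appendix~\ref{app:proofs}.

\subsection{The parent pool}
\label{sec:pool}

A shift that reaches a variable also reaches its children, so supports increase
along the edges of $\cG^\cE$. This step and its argument are due to Tedesco and
Markham. We reprove it so that nothing is borrowed without proof.

\begin{lemma}[Parent pool; \cite{tm}]
\label{lem:pool}
Under Assumption~\ref{ass:ident}, $\cG^\cE$ is acyclic, and $\pool(\pi)$
contains every parent and no descendant of $\pi$.
\end{lemma}

\subsection{Signs of the gain}
\label{sec:signs}

\begin{lemma}[Two signs]
\label{lem:signs}
Under Assumption~\ref{ass:ident} and Definition~\ref{def:block}, let $\pi$ be a
block, $S\subseteq\pool(\pi)$ and $\kappa\in\pool(\pi)\setminus S$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\kappa\in\Pa(\pi)$, then $\PP\big(\Delta_\pi(\kappa\mid S)>0\big)\to1$.
\item If $\Pa(\pi)\subseteq S$, then
$\PP\big(\Delta_\pi(\kappa\mid S)<0\big)\to1$.
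\end{enumerate}
\end{lemma}

The likelihood part of the gain is of order $n$ in case (i) and bounded in
probability in case (ii), and the penalty, of order $\log n$, lies in between.
The lemma says nothing about a non-parent that is offered while some parent is
still missing. Such a decision may go either way without affecting the output.

\subsection{Consistency of COARSE}
\label{sec:main}

By (i), every parent enters and stays. By (ii), everything else then leaves.
This gives the main theorem of \cite{tm}.

\begin{theorem}[Consistency of \coarse; {\cite[Theorem~19]{tm}}]
\label{thm:main}
Suppose that Assumption~\ref{ass:ident} and the model of
Definition~\ref{def:block} hold, and that Algorithm~\ref{alg:coarse} is run with
oracle tests. Then $\PP(\hat\cG=\cG^\cE)\to1$ as $n\to\infty$. Moreover,
$\hat\cG$ is the same for every order of processing the blocks.
\end{theorem}

Two further conclusions need no new argument.

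\begin{corollary}[Single sweeps and non-Gaussian samples]
\label{cor:more}
Theorem~\ref{thm:main} remains true after either or both of the following
changes.
\begin{enumerate}[label=(\roman*),nosep]
\item Each phase stops after its first sweep. With $q$ blocks, the algorithm
then evaluates at most $q(q-1)$ gains.
\item The samples of environment $e$ are drawn i.i.d.\ from any law with
covariance $\Sigma^{(e)}$ and finite fourth moments, and the algorithm is still
given $\sigma$.
\end{enumerate}
\end{corollary}

\section{Comparison against the original proof}
\label{sec:compare}

Table~\ref{tab:compare} lists the results on which the proof in \cite{tm}
depends, and what takes their place. The first row is the same argument,
condensed. The simplification is in the other two rows. We never show that the
search computes a Markov boundary, so the five results that establish this and
identify the boundary are not needed. Nor do we identify the limit law of the
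likelihood ratio. It only has to be bounded in probability, and nonnegativity
gives this without computing a derivative.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs. Numbers in the middle column refer to
\cite{tm}.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lp{0.52\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Pools &
Monotonicity, validity and support order (Lemma~10, Proposition~11,
Theorem~13) &
Lemma~\ref{lem:pool}\\[4pt]
Search &
Graphoid axioms for Gaussians (cited) and for blocks (Lemma~34); uniqueness of
Markov boundaries (Theorem~22, proof cited); their collapse to parents
(Proposition~5, Corollary~14); correctness of grow-shrink (Lemma~23) &
One paragraph in the proof of Theorem~\ref{thm:main}\\[4pt]
Score &
Wilks' theorem (cited); local consistency per environment and pooled (Lemma~33,
Proposition~18) &
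Lemma~\ref{lem:signs}, from \eqref{eq:rate}, \eqref{eq:info} and Taylor's
theorem\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

The consistency of \coarse follows from the shape of its pools and from two
signs of the score. The proof also shows that repeated sweeps, which lead to the
worst-case count of $O(q^3)$ score comparisons in \cite{tm}, are not needed in
the limit. They may still help in finite samples.

The argument has three limits. First, it is tied to pools without descendants,
whereas the graphoid results of \cite{tm} describe grow-shrink on any pool.
Second, it uses the dependence of a block on each parent given every subset of
the rest of the pool. This is a form of adjacency-faithfulness \cite{ramsey}. It
follows from the hypotheses of the theorem, but a version assuming only nonzero
coefficients would need a further step, such as the one in \cite{iflop}. Third,
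like the original theorem, the result concerns a fixed model with correctly
detected shifts. Bounds that remain useful as $d$ grows would require uniform
control of the constants in Lemma~\ref{lem:signs}.

\begin{thebibliography}{99}
\small

\bibitem{anand}
T.~V. Anand, A.~H. Ribeiro, J.~Tian, and E.~Bareinboim.
Causal effect identification in cluster DAGs.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence},
37(10):12172--12179, 2023.

\bibitem{fbed}
G.~Borboudakis and I.~Tsamardinos.
Forward-backward selection with early dropping.
\emph{Journal of Machine Learning Research}, 20(8):1--39, 2019.

\bibitem{iflop}
L.~Chen and A.~Markham.
I-FLOP: Fast learning of order and parents from interventional data.
arXiv:2608.28245, 2026.

\bibitem{chickering}
D.~M. Chickering.
Optimal structure identification with greedy search.
\emph{Journal of Machine Learning Research}, 3:507--554, 2002.

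\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{haughton}
D.~M.~A. Haughton.
On the choice of a model to fit data from an exponential family.
\emph{The Annals of Statistics}, 16(1):342--355, 1988.

\bibitem{khorasani}
S.~Khorasani, A.~Najar, S.~Salehkaleybar, and N.~Kiyavash.
Differentiable structure learning for cyclic linear Gaussian models with latent
confounders. arXiv:2609.38618, 2026.

\bibitem{lam}
W.-Y. Lam, B.~Andrews, and J.~Ramsey.
Greedy relaxations of the sparsest permutation algorithm.
arXiv:2206.05421, 2022.

\bibitem{madaleno}
F.~Madaleno, P.~Misra, and A.~Markham.
Coarsening causal DAG models. arXiv:2601.10531, 2026.

\bibitem{gs}
D.~Margaritis and S.~Thrun.
Bayesian network induction via local neighborhoods.
In \emph{Advances in Neural Information Processing Systems}, volume~12, 1999.

\bibitem{marx}
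A.~Marx, A.~Gretton, and J.~M. Mooij.
A weaker faithfulness assumption based on triple interactions.
arXiv:2010.14265, 2020.

\bibitem{nishii}
R.~Nishii.
Asymptotic properties of criteria for selection of variables in multiple
regression. \emph{The Annals of Statistics}, 12(2):758--765, 1984.

\bibitem{ramsey}
J.~Ramsey, P.~Spirtes, and J.~Zhang.
Adjacency-faithfulness and conservative causal inference.
In \emph{Uncertainty in Artificial Intelligence}, pages 401--408, 2006.

\bibitem{schwarz}
G.~Schwarz.
Estimating the dimension of a model.
\emph{The Annals of Statistics}, 6(2):461--464, 1978.

\bibitem{studeny}
M.~Studen\'y.
Asymptotic behaviour of empirical multiinformation.
\emph{Kybernetika}, 23(2):124--135, 1987.

\bibitem{tm}
G.~Tedesco and A.~Markham.
Score-based learning of cluster DAGs from interventions.
arXiv:2610.11947, 2026.

\bibitem{vdv}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

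\bibitem{flop}
M.~Wien\"obst, L.~Henckel, and S.~Weichwald.
Embracing discrete search: A reasonable approach to causal structure learning.
In \emph{International Conference on Learning Representations}, 2026.
arXiv:2510.04970.

\end{thebibliography}

\appendix

\section{Extended related work}
\label{app:related}

\paragraph{Grow-shrink.}
The algorithm is due to Margaritis and Thrun \cite{gs}. Its score-based form on
a restricted pool is analyzed through Markov boundaries in \cite{lam,flop}. It
is well known that, under faithfulness, the neighbors of the target enter during
the grow phase and survive the shrink phase. Borboudakis and Tsamardinos
\cite{fbed} show that forward-backward selection with a single forward run
returns a superset of the neighbors, and Marx et al.\ \cite{marx} argue along
these lines under a weaker faithfulness condition. We apply this idea to pools
in which the parents are the only neighbors and make every other candidate
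redundant.

\paragraph{Several environments.}
Chen and Markham \cite{iflop} also prove a grow-shrink search consistent without
Markov boundaries. They treat known hard interventions and fit one scalar
regression to pooled data. Their proof shows that the pooled residual variance
has a unique sparsest minimizer, and that a set missing part of it can always be
improved by one addition. Their theorem does not cover the score of \coarse,
which sums log-determinants of regressions fitted separately in each
environment. Our proof needs neither of their two steps.

\paragraph{Consistency of the BIC.}
Treating underfitted and overfitted regressions separately is the classical
approach to information criteria; see Nishii \cite{nishii}. Passing to the
quadratic term when a gradient vanishes is the second-order delta method
\cite[Chapter~3]{vdv}, and a quadratic expansion also underlies Wilks' theorem.
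Studen\'y \cite{studeny} describes the corresponding two regimes for empirical
multiinformation. Khorasani et al.\ \cite{khorasani} likewise treat a Gaussian
score as a divergence evaluated at the sample covariance, and study its global
optimizers without the usual regularity conditions of the BIC. We claim none of
these devices as new. Our contribution is to show that they suffice for
Theorem~\ref{thm:main}.

\section{Proofs}
\label{app:proofs}

\subsection{The parent pool}

\begin{proof}[Proof of Lemma~\ref{lem:pool}, following \cite{tm}]
Let $u\to w$ in $\cG$ and $e\in\sigma(u)$. Integrating the variables outside
$\an(u)$ out of \eqref{eq:fact}, children before parents, leaves the product of
the factors indexed by $\an(u)$. If $\an(u)$ missed $I_e$, this product would be
the same in environments $e$ and $0$, contrary to $e\in\sigma(u)$. So $I_e$
meets $\an(u)\subseteq\an(w)$, and soundness gives $e\in\sigma(w)$. Thus
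$\sigma(u)\subseteq\sigma(w)$.

Distinct blocks have distinct supports, so the support increases strictly along
every edge of $\cG^\cE$. Hence $\cG^\cE$ has no directed cycle, the parents of
$\pi$ lie in $\pool(\pi)$, and its descendants do not.
\end{proof}

\subsection{Signs of the gain}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
The positive definite matrices form an open subset of the symmetric $d\times d$
matrices. On this set define
\[
g(\Gamma):=\log\det\Gamma_{\pi\mid S}-\log\det\Gamma_{\pi\mid S\cup\{\kappa\}}.
\]
The function $g$ is smooth, and it is nonnegative by \eqref{eq:info}. With
probability tending to one all $\hS^{(e)}$ lie in its domain, and then
\begin{equation}
\label{eq:gain}
\Delta_\pi(\kappa\mid S)=\sum_{e\in\cE}n_e\,g\big(\hS^{(e)}\big)
-\lambda\,|\pi|\,|\kappa|\sum_{e\in\cE}\log n_e .
\end{equation}

(i) Since $\kappa\to\pi$ is an edge, the factorization does not force
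$X_\pi\indep X_\kappa\mid X_S$: it allows $X_\kappa$ and $X_\pi$ to be
correlated while the pair is independent of all other blocks. By faithfulness
and \eqref{eq:info}, $g(\Sigma^{(e)})>0$ for some $e$. By \eqref{eq:rate},
\eqref{eq:gain} and continuity, $\Delta_\pi(\kappa\mid S)/n$ converges in
probability to $\sum_e\gamma_e\,g(\Sigma^{(e)})>0$.

(ii) Fix $e$. Solving the equations of Definition~\ref{def:block} recursively
expresses each block through the residuals of its ancestors. The pool contains
no descendant of $\pi$ (Lemma~\ref{lem:pool}), so $X_{\pool(\pi)}$ is
independent of $\varepsilon_\pi$. Since $\Pa(\pi)\subseteq S$, the conditional
covariance of $X_\pi$ is therefore $\operatorname{Cov}(\varepsilon_\pi)$ both
given $X_S$ and given $X_{S\cup\{\kappa\}}$. Hence $g(\Sigma^{(e)})=0$.

As $g\ge0$, the point $\Sigma^{(e)}$ is an interior minimum of $g$, and the
gradient vanishes there. By Taylor's theorem there is a constant $C$ such that
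\[
0\le g(\Gamma)\le C\,\big\|\Gamma-\Sigma^{(e)}\big\|^2
\qquad\text{for all $\Gamma$ near $\Sigma^{(e)}$.}
\]
Now \eqref{eq:rate} gives $n_e\,g(\hS^{(e)})=O_p(1)$. So the first sum in
\eqref{eq:gain} is $O_p(1)$, while the term subtracted from it tends to
$+\infty$.
\end{proof}

\subsection{Consistency of COARSE}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The splitting loop never separates variables of equal signature, and it stops
only when each part has a single signature. With oracle tests it therefore
yields the true blocks and pools. There are finitely many triples
$(\pi,S,\kappa)$, so with probability tending to one all inequalities of
Lemma~\ref{lem:signs} hold at once. We work on this event.

Fix a block $\pi$. Its parents lie in the pool (Lemma~\ref{lem:pool}), so by
Lemma~\ref{lem:signs}(i) the first grow sweep adds each of them, and no shrink
step removes any. When the first shrink sweep visits a non-parent $\kappa\in S$,
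we therefore have $\Pa(\pi)\subseteq S\setminus\{\kappa\}$, and $\kappa$ is
removed by Lemma~\ref{lem:signs}(ii). Thus $S=\Pa(\pi)$ from the end of that
sweep onward. This holds for every $\pi$, so $\hat\cG=\cG^\cE$.

Finally, on any dataset, the search for one block never reads the result for
another. The order of the blocks is therefore irrelevant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
(i) The preceding proof needs only the first sweep of each phase. Of two
distinct blocks, at most one lies in the pool of the other, so each unordered
pair costs at most one gain per phase.
(ii) The values $g(\Sigma^{(e)})$ are unchanged. The samples enter the proof
only through \eqref{eq:rate}, whose derivation requires only finite fourth
moments.
\end{proof}

\end{document}
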